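# SHARP SOLVABILITY BOUNDS FOR PERTURBED MONOTONE GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a maximal monotone generalized equation on a closed bounded convex subset of a separable Banach space, the radius of solvability under continuous perturbations is at most three times the radius within which the inverse is nonempty-valued and compact. The best constant is determined for each space. In Hilbert space it is $\sqrt2$, and beyond this bound a Lipschitz perturbation excludes even approximate solutions.

**Keywords:** generalized equations, sensitivity analysis, subinvertibility, maximal monotone multifunctions, fixed point property.

## 1. Introduction

A sensitivity theorem for a generalized equation must first guarantee that the perturbed problems have solutions. King and Rockafellar [**8**] obtained such a guarantee for the problem of finding $x$ with

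$$0\in F(x)-p(x), \tag{1.1}$$

where $F$ is a multifunction and the function $p$ is only required to be continuous and uniformly small. Their hypothesis, *subinvertibility*, makes Kakutani's fixed point theorem applicable. For maximal monotone $F$ they deduced it from a condition on the contingent derivative [**8, Theorem 5.1**]. Their theory is finite-dimensional, while many monotone problems are posed in function spaces. The purpose of this paper is to determine how far their existence result extends to such spaces.

Let $X$ be an infinite-dimensional separable real Banach space, let $U\subset X$ be nonempty, closed, bounded and convex, and let $F:X\rightrightarrows X^*$. Write $B$ for the closed unit ball of whichever space is meant, and put

$$G(y)=U\cap F^{-1}(y),\qquad J(p)=\{x\in U \mid x\in G(p(x))\}.$$

Thus $J(p)$ is the set of solutions of (1.1) in $U$. We compare the *solvability radius*

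$$r_s=\sup\{r\ge0 \mid J(p)\ne\emptyset \text{ for every continuous } p:U\to rB\}$$

with the *compactness radius*, which involves only constant perturbations:

$$r_c=\sup\{r\ge0 \mid G \text{ is nonempty-valued on } rB \text{ and } G(rB) \text{ is relatively compact}\}.$$

The supremum of the empty set is taken to be $0$. Continuity and compactness refer to the norm topologies.

For maximal monotone $F$, the inequality $r_c\le r_s$ is a standard fixed point argument. Compactness of the perturbation or of the resolvent is a familiar sufficient condition in this subject; see Guan and Kartsatos [**6**]. It is also known that compactness cannot simply be omitted. Kakutani [**7**] constructed a continuous self-map of the Hilbert ball with no fixed point, and Frasca and Villani [**5**] constructed unsolvable variational inequalities in Hilbert space. The strongest converses known to us concern convex sets. Klee [**9**] proved that a convex set in a normed space has the fixed point property only if it is compact. Lin and Sternfeld [**10**], following Benyamini and Sternfeld [**1**], proved that a noncompact closed convex set in a Banach space admits a Lipschitz self-map that moves every point by at least a fixed amount.

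These theorems do not settle our question, because $G(rB)$ need not be convex. In fact the expected converse $r_s=r_c$ is false. For the subdifferential of $\frac12\|x\|_2^2+\|x\|_1$ on $\ell_2$, with $U=2B$, we shall find $r_c=1$ and $r_s=\sqrt2$.

Our main result is that every maximal monotone $F$ satisfies

$$r_c\le r_s\le\kappa(X)\,r_c, \tag{1.2}$$

where $\kappa(X)\in[1,3]$ is an explicit geometric constant that is optimal in each space. Its value is $\sqrt2$ for Hilbert space, $2^{1-1/q}$ for $\ell_q$, and $3$ for $C[0,1]$. In particular, the existence conclusion of [**8**] holds for a given maximal monotone $F$ exactly when $r_c>0$. In Hilbert space we obtain the same upper bound with a Lipschitz perturbation whose residual is bounded away from zero. This extends the Hilbert space case of the Lin–Sternfeld theorem from bounded convex sets to maximal monotone multifunctions.

Without monotonicity one can have $r_c=0$ and $r_s=\infty$. When the inverse is single-valued and continuous, however, we give an exact criterion that needs no monotonicity: every perturbed problem is solvable if and only if compactness holds, in a weak sense, along every path of right-hand sides.

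## 2. Escaping Paths and a Geometric Constant.

Let $G$ be a multifunction from a subset $K$ of a normed space into a metric space $U$. A continuous path $\gamma:[0,\infty)\to K$ will be said to *escape* if no sequence $x_i\in G(\gamma(t_i))$ with $t_i\to\infty$ converges in $U$. The following observation adapts Klee's use of closed rays [**9**].

**Proposition 2.1.** *If $\gamma$ escapes, there is a continuous $\tau:U\to[0,\infty)$ such that $p=\gamma\circ\tau$ satisfies $x\notin G(p(x))$ for all $x\in U$.*

**Proof.** Every point of $U$ has an open neighborhood $V$ and a number $T_V\ge0$ such that $V\cap G(\gamma(t))=\emptyset$ for all $t\ge T_V$. Take a locally finite partition of unity $\{\varphi_V\}$ subordinate to these neighborhoods, and set $\tau=\sum\varphi_VT_V$. For each $x$ there is a $V$ with $\varphi_V(x)>0$ and $T_V\le\tau(x)$. Since $x\in V$, we have $x\notin G(\gamma(\tau(x)))$. □

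We shall use Ramsey's theorem [**13**]: if the $m$-element subsets of an infinite set are given finitely many colors, then all $m$-element subsets of some infinite subset have the same color. Consequently, a bounded function from pairs of indices into a finite-dimensional space can be made constant, to within any prescribed error, by passing to an infinite set of indices.

The constant in (1.2) measures how close to the origin all the chords of an infinite sequence on the unit sphere can pass:

$$\frac1{\kappa(X)}=\inf\Big\{\sup_{k\ne l}\operatorname{dist}\big(0,[f_k,f_l]\big)\ \Big|\ f_1,f_2,\ldots\in X,\ \|f_k\|=1\Big\}. \tag{2.1}$$

Here $[f_k,f_l]$ denotes the line segment.

**Proposition 2.2.** *One always has $1\le\kappa(X)\le3$. Moreover $\kappa(C[0,1])=3$, and $\kappa(\ell_q)=2^{1-1/q}$ for $1\le q<\infty$. In these spaces the infimum in (2.1) is attained.*

**Proof.** Let $d$ be the supremum in (2.1) for a given sequence. Clearly $d\le1$. Given $\delta>0$, Ramsey's theorem provides a subsequence and a single $t\in[0,1]$ such that $g_{kl}=tf_k+(1-t)f_l$ has norm at most $d+\delta$ for all $k<l$. The identity $f_2=g_{12}+g_{23}-g_{13}$ gives $1\le3(d+\delta)$. Hence $d\ge1/3$.

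In $C[0,1]$, take nonnegative functions $h_k$ of norm one with disjoint supports. The functions $f_k=(4h_k-1)/3$ have norm one, and their midpoints have norm $1/3$.

In $\ell_q$ the standard basis gives $d=2^{1/q-1}$. Any sequence of unit vectors has a subsequence that converges coordinatewise to some $f$ and has the form $f_k=f+u_k+o(1)$, where the $u_k$ have disjoint finite supports. As $k<l$ tend to infinity, we then have, uniformly in $t\in[0,1]$,

$$\|tf_k+(1-t)f_l\|^q\to\|f\|^q+\big(t^q+(1-t)^q\big)\big(1-\|f\|^q\big)\ge2^{1-q}.$$

Therefore $d\ge2^{1/q-1}$. □

## 3. The Case of a Continuous Inverse.

When $G$ is a continuous function, escaping paths are the only obstruction to solvability. The closest result known to us is Okhezin's characterization of the fixed point property of contractible polyhedra by the absence of closed rays [**12**].

The proof uses Browder's continuation theorem [**4**] in the following form. If $Q$ is a nonempty finite-dimensional compact convex set and $h:[a,b]\times Q\to Q$ is continuous, then $\{(t,y)\mid h(t,y)=y\}$ has a connected subset that meets both $t=a$ and $t=b$.

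**Theorem 3.1.** *Let $K$ be a nonempty bounded convex subset of a normed space, let $U$ be a separable metric space, and let $G:K\to U$ be continuous. The equation $x=G(p(x))$ has a solution for every continuous $p:U\to K$ if and only if no path in $K$ escapes.*

**Proof.** Necessity follows from Proposition 2.1. For sufficiency, fix $p$ and a sequence $\{b_i\}$ dense in $p(U)$. For $t\ge1$ and $x\in U$ define

$$d_i=\|p(x)-b_i\|+\frac it,\qquad w_i=\Big(\min_jd_j+\frac1t-d_i\Big)_+,\qquad p_t(x)=\frac{\sum w_ib_i}{\sum w_i}.$$

The denominator is at least $1/t$, and $w_i>0$ implies $i\le t\operatorname{diam}K+2$. Hence $p_t(x)$ is jointly continuous, and for $t\le N$ its values lie in a polytope $K_N\subset K$. Since $\|p_t(x)-p(x)\|\le\min_jd_j+1/t$, we have

$$p_{t_i}(x_i)\to p(x)\quad\text{whenever } t_i\to\infty \text{ and } x_i\to x. \tag{3.1}$$

Let

$$\Sigma=\{(t,y)\in[1,\infty)\times K\mid y=p_t(G(y))\}.$$

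For each integer $N\ge1$, the part of $\Sigma$ with $N\le t\le N+1$ is compact. Cover it by finitely many convex, relatively open subsets of $[1,\infty)\times K$ on which

$$|t-N|<2\quad\text{and}\quad\|y-p_t(G(y))\|<1/N.$$

Call these the sets of level $N$. Form a graph whose vertices are the sets of all levels, joining two of them when they intersect. This graph is locally finite. By Browder's theorem on $[1,N]\times K_N$, for each $N$ some set of level $1$ is connected in the graph to a set of level $N$. Some component is therefore infinite. By König's lemma it contains an infinite sequence of distinct vertices $O_1,O_2,\ldots$, each adjacent to the next. Their levels tend to infinity.

Join points of the successive intersections $O_i\cap O_{i+1}$ by segments. This gives a path $(t(s),\gamma(s))$ along which

$$t(s)\to\infty,\qquad\gamma(s)-p_{t(s)}\big(G(\gamma(s))\big)\to0.$$

Since $\gamma$ does not escape, $G(\gamma(s_i))\to x$ for some $s_i\to\infty$ and some $x\in U$. By (3.1), $\gamma(s_i)\to p(x)$. Continuity of $G$ now gives $x=G(p(x))$. □

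The criterion can hold when the range of $G$ is not relatively compact. Call a set $S=\bigcup_k[0,\rho f_k]$ a *star* if $\rho>0$ and the $f_k$ are unit vectors such that, for some $\delta>0$,

$$\|sf_k-tf_l\|\ge\delta\max\{s,t\}\qquad(k\ne l,\ \ s,t\ge0). \tag{3.2}$$

The sets $(0,\rho f_k]$ are then disjoint and relatively open in $S$. A path in $S$ must either visit $0$ at arbitrarily late times or eventually remain in one compact segment. Thus *no path escapes when a continuous $G$ takes its values in a star contained in $U$.*

It follows that no inequality like (1.2) holds for general $F$. On $\ell_2$, with standard basis $\{e_k\}$, define

$$g(y)=\sum_{j,k\ge1}\big(4^{-j-1}-\|y-2^{-j}e_k\|\big)_+\,e_k.$$

The summands are supported in disjoint balls. Hence $g$ is Lipschitz continuous, satisfies $\|g(y)\|\le\|y\|^2$, and takes its values in the star $\bigcup_k[0,e_k]$. For $F=g^{-1}$ and $U=B$, Theorem 3.1 gives $r_s=\infty$. But $r_c=0$, because $g(2^{-j}e_k)=4^{-j-1}e_k$ for all $j$ and $k$.

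## 4. The Solvability Radius of a Maximal Monotone Multifunction.

For monotone $F$, each term of a noncompact sequence of solutions determines a convex set of right-hand sides on which compactness also fails. We show that infinitely many of these sets intersect once the radius has been enlarged by more than the factor $\kappa(X)$. An escaping path can then be drawn through them. From now on, $D=\sup_{x\in U}\|x\|$.

**Theorem 4.1.** *Let $X$ be an infinite-dimensional separable Banach space, let $U\subset X$ be nonempty, closed, bounded and convex, and let $F:X\rightrightarrows X^*$ be maximal monotone. Then*

$$r_c\le r_s\le\kappa(X)\,r_c.$$

**Proof.** Let $r<r_c$, and let $p:U\to rB$ be continuous. The closed convex hull $Q$ of $G(rB)$ is a compact subset of $U$. By maximal monotonicity, $G\circ p:Q\rightrightarrows Q$ has closed graph and convex values, and these values are nonempty. Every such mapping of a compact convex set in a Banach space has a fixed point [**2**]. This proves the first inequality.

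For the second, let $r>r_c$ and $R>\kappa(X)r$. We must find a continuous $p:U\to RB$ with $J(p)=\emptyset$. If $G$ is empty at some point of $rB$, a constant $p$ will do. Otherwise $G(rB)$ is not relatively compact, and by Proposition 2.1 it suffices to construct an escaping path in $RB$.

Let $E_1\subset E_2\subset\cdots$ be finite-dimensional subspaces with dense union in $X$. Since $G(rB)$ is bounded but not totally bounded, there are $c>0$, $y_k\in rB$ and $x_k\in G(y_k)$ with $\operatorname{dist}(x_k,E_k)\ge c$. Choose $w_k\in X^*$ with

$$\|w_k\|=1,\qquad w_k=0\text{ on }E_k,\qquad\langle x_k,w_k\rangle\ge c.$$

These properties persist when we pass to a subsequence of $(x_k,y_k,w_k)$. We may therefore assume that $y_k\to y\in rB$ in the weak-star topology, and that $\langle x_k,y_k\rangle\to a$. Choose $\varepsilon>0$ with $\kappa(X)(r+\varepsilon)<R$, put $a'=a+\varepsilon c/2$, and define

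$$C_k^j=\{v\in RB\mid v=y\text{ on }E_j,\ \ \langle x_k,v\rangle\ge a'\}.$$

These sets are convex and decrease as $j$ increases.

We claim that *for each $j$, every infinite set of indices has an infinite subset on which the sets $C_k^j$ intersect pairwise.* If not, Ramsey's theorem gives an infinite set on which they are pairwise disjoint. For $k<l$ in this set, the image of $RB$ under

$$v\mapsto\big(v|_{E_j},\ \langle x_k,v\rangle,\ \langle x_l,v\rangle\big)$$

is a compact convex set disjoint from $\{y|_{E_j}\}\times[a',\infty)^2$. Strict separation yields $u_{kl}\in E_j$ and $\alpha_{kl},\beta_{kl}\ge0$ such that

$$R\,\|u_{kl}+\alpha_{kl}x_k+\beta_{kl}x_l\|<\langle u_{kl},y\rangle+(\alpha_{kl}+\beta_{kl})\,a'. \tag{4.1}$$

Since $\|y\|\le r<R$, the sum $\alpha_{kl}+\beta_{kl}$ is positive, and we normalize it to $1$. Then (4.1) implies $(R-r)\|u_{kl}\|\le RD+|a'|$. Applying Ramsey's theorem again, we may assume that all the $u_{kl}$ lie within $\varepsilon c/(4(R+r))$ of a single $u\in E_j$. Set

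$$f_k=u+x_k,\qquad A=\langle u,y\rangle+a+\tfrac34\varepsilon c.$$

From (4.1) we obtain

$$R\operatorname{dist}\big(0,[f_k,f_l]\big)<A, \tag{4.2}$$

and in particular $A>0$. On the other hand, for $k\ge j$,

$$(r+\varepsilon)\|f_k\|\ge\langle f_k,y_k+\varepsilon w_k\rangle\ge\langle u,y_k\rangle+\langle x_k,y_k\rangle+\varepsilon c.$$

The right side tends to $A+\varepsilon c/4$. After discarding finitely many indices, we have $\|f_k\|\ge A/(r+\varepsilon)$.

Let $\hat f_k=f_k/\|f_k\|$. Each point of $[f_k,f_l]$ is a multiple of a point of $[\hat f_k,\hat f_l]$ by a factor of at least $A/(r+\varepsilon)$. Thus (4.2) gives, for all remaining pairs,

$$\operatorname{dist}\big(0,[\hat f_k,\hat f_l]\big)\le\frac{r+\varepsilon}R<\frac1{\kappa(X)}.$$

This contradicts (2.1) and proves the claim.

By the claim there are infinite sets $M_1\supset M_2\supset\cdots$ such that the sets $C_k^j$, $k\in M_j$, intersect pairwise. Choose $k_1<k_2<\cdots$ with $k_j\in M_j$, and choose

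$$v_j\in C^j_{k_j}\cap C^j_{k_{j+1}}.$$

The segment $[v_j,v_{j+1}]$ lies in $C^j_{k_{j+1}}$. Let $\gamma$ traverse these segments in order, each in unit time.

Suppose that $t_i\to\infty$ and that $z_i\in G(\gamma(t_i))$ converges in norm. We have $\gamma(t_i)\in C^{j(i)}_{k(i)}$ with $j(i),k(i)\to\infty$. By monotonicity,

$$\langle z_i,\gamma(t_i)-y_{k(i)}\rangle\ge\langle x_{k(i)},\gamma(t_i)-y_{k(i)}\rangle\ge a'-\langle x_{k(i)},y_{k(i)}\rangle\to\frac{\varepsilon c}2.$$

But $\gamma(t_i)-y_{k(i)}$ is bounded and tends to zero in the weak-star topology, so the left side tends to zero. This contradiction shows that $\gamma$ escapes. □

If $\kappa(X)=1$, as for $X=\ell_1$, the two radii always coincide. In every other space the constant is also the best possible, as we now show. Sums like the one in the proof are a standard source of examples in convex analysis; compare [**3**].

**Theorem 4.2.** *Let $X$ be an infinite-dimensional separable Banach space, let $U=2B$, and let $1<R<\kappa(X)$. There is a maximal monotone $F:X\rightrightarrows X^*$ with $r_c=1$ and $r_s\ge R$. If $\kappa(X)>1$ and the infimum in (2.1) is attained, one can take $R=\kappa(X)$.*

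**Proof.** Choose unit vectors $f_k$ with $\operatorname{dist}(0,[f_k,f_l])\le1/R$ for $k\ne l$. Then

$$\min\{\langle f_k,y\rangle,\langle f_l,y\rangle\}\le\|y\|/R\qquad(k\ne l,\ y\in X^*). \tag{4.3}$$

For $y\in RB$, at most one term of

$$g(y)=\sum_k\big(\langle f_k,y\rangle-1\big)_+f_k$$

is therefore nonzero. Each term is monotone and Lipschitz with constant $1$, so $g$ is monotone and Lipschitz on $RB$. Let $F$ be a maximal monotone extension of $g^{-1}$. If $\|y\|<R$ and $x\in F^{-1}(y)$, then $\langle x-g(y+tw),w\rangle\le0$ for every $w\in X^*$ and all small $t>0$. Letting $t\downarrow0$ gives $x=g(y)$. Since $\|g(y)\|\le R-1\le2$, we conclude that $G(y)=\{g(y)\}$ for $\|y\|<R$.

Let $f_k^*$ be a unit functional with $\langle f_k,f_k^*\rangle=1$. By (4.3), $\langle f_l,f_k^*\rangle\le1/R$ for $l\ne k$. Hence $\|sf_k-tf_l\|\ge(1-1/R)s$ when $s\ge t\ge0$, which proves (3.2). The range of $g$ thus lies in the star $\bigcup_k[0,(R-1)f_k]\subset U$, and Theorem 3.1 gives $r_s\ge R$.

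Finally, $g$ vanishes on $B$. For $1<r<R$, the points $g(rf_k^*)=(r-1)f_k$ have no convergent subsequence. Hence $r_c=1$. □

Both extremes in (1.2) occur for familiar convex functions on $\ell_2$, with $U=2B$. If $F$ is the subdifferential of $\frac12\|x\|_2^2+\|x\|_1$, then $F^{-1}$ is coordinatewise soft thresholding. On $\sqrt2B$ this is the mapping $g$ above, formed from the vectors $\pm e_k$. Hence $r_c=1$ and $r_s=\sqrt2$.

If instead $F$ is the subdifferential of $\frac12\|x\|_2^2+\|x\|_2$, then $F^{-1}$ vanishes on $B$ and equals $y-y/\|y\|$ outside $B$. For $1<r<3$, the path along quarter circles through $re_1,re_2,\ldots$ escapes. Hence $r_c=r_s=1$.

## 5. Lipschitz Perturbations in Hilbert Space.

The perturbation in Theorem 4.1 comes from a partition of unity, so it need not be uniformly continuous. It may also admit approximate solutions of arbitrary accuracy. One might therefore hope for a better theorem by restricting to Lipschitz perturbations, or by asking only for approximate solutions. In Hilbert space the bound $\sqrt2\,r_c$ survives both concessions.

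We work on an infinite fan of two-dimensional faces, an idea due to Lin and Sternfeld [**10**]. A self-map of the fan without fixed points is not enough here, because it will be composed with a mapping about which we know little more than that it does not enlarge supports. The next proposition gives the property required. Sequences are indexed by $j\ge1$, and $\operatorname{supp}a=\{j\mid a_j\ne0\}$.

**Proposition 5.1.** *There is a mapping $P$ from bounded nonnegative sequences to sequences in $[0,1]$ with at most two nonzero entries, Lipschitz in the supremum norm, such that*

$$\operatorname{supp}a\subset\operatorname{supp}P(a)\quad\Longrightarrow\quad\|P(a)\|_\infty=1\ \text{ and }\ \|a\|_\infty<1. \tag{5.1}$$

**Proof.** Let $\Gamma_k$ be the quadrant of nonnegative sequences supported in $\{k,k+1\}$, and let $\Gamma=\bigcup_k\Gamma_k$. The formula

$$a\mapsto\Big(\big(a_j-\sup_{|l-j|\ge2}a_l\big)_+\Big)_{j\ge1}$$

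defines a Lipschitz retraction onto $\Gamma$. It suffices to construct $P:\Gamma\to\Gamma$ and compose it with this retraction, because the hypothesis of (5.1) then forces $a\in\Gamma$.

For $\sigma\ge1$ define $\psi(\sigma)\in\Gamma$ by

$$\psi(\sigma)_j=\min\{1,(2-2|\sigma-j|)_+\}.$$

This is a Lipschitz curve of sequences of supremum norm one, and $\operatorname{supp}\psi(\sigma)=\{j\mid|\sigma-j|<1\}$. Set $P(0)=\psi(1)$. For nonzero $a\in\Gamma$, put

$$\rho=\sum_ja_j,\qquad\theta=\frac1\rho\sum_jja_j,\qquad\theta^-=\max\{1,\theta-1\},\qquad T=\min\{1,(3-\theta)_+\}.$$

Define $P(a)=t\,\psi(\sigma)$, where $(t,\sigma)$ is interpolated linearly in $\rho$ between the following values and is constant in $\rho$ for $\rho\ge4/5$.

| $\rho$ | $0$ | $1/5$ | $2/5$ | $3/5$ | $4/5$ |
|---|---|---|---|---|---|
| $t$ | $1$ | $T$ | $T$ | $1$ | $1$ |
| $\sigma$ | $1$ | $1$ | $\theta^-$ | $\theta^-$ | $\theta+1$ |

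The product $t\psi(\sigma)$ is Lipschitz in $(\rho,\theta)$. Indeed, $\sigma$ can travel a distance greater than $2$ only on the interval $1/5\le\rho\le2/5$, and on that interval $t=0$ whenever $\theta\ge3$. For $\rho\le1/5$, the Lipschitz constant with respect to $\theta$ is at most $5\rho$. On each $\Gamma_k$, the partial derivatives of $\theta$ are bounded by $1/\rho$. It follows that $P$ is Lipschitz on $\Gamma_k$, with a constant independent of $k$. For arbitrary $a,a'\in\Gamma$, the coordinatewise minimum shares a quadrant with each of them and lies within $\|a-a'\|_\infty$ of each. Hence $P$ is Lipschitz on $\Gamma$.

Property (5.1) is clear for $a=0$. If $a\ne0$ and $\operatorname{supp}a\subset\operatorname{supp}P(a)$, then $|\theta-\sigma|<1$. This excludes $t<1$, which would imply $\theta>2$ and $\sigma\le\theta-1$. It also excludes $\rho\ge4/5$, which would imply $\sigma=\theta+1$. Therefore $t=1$ and $\|a\|_\infty\le\rho<1$. □

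**Theorem 5.2.** *In Theorem 4.1, suppose that $X$ is a Hilbert space, and let $R>\sqrt2\,r_c$. There are a Lipschitz function $p:U\to RB$ and a number $\eta>0$ such that*

$$\|p(x)-y\|>\eta\quad\text{for all }x\in U\text{ and }y\in F(x). \tag{5.2}$$

**Proof.** Choose $r>r_c$ with $\sqrt2\,r<R$. The set $F(U)$ is closed, because $U$ is weakly compact and the graph of $F$ is sequentially closed for weak convergence in $x$ and norm convergence in $y$. Thus a constant $p$ works if $G$ is empty at some point of $rB$. Otherwise there are $c>0$, $y_k\in rB$ and $x_k\in G(y_k)$ with $\|x_k-x_l\|\ge c$ for $k\ne l$.

Choose $\lambda,\varepsilon>0$ so small that

$$\sqrt2\,(1+\varepsilon)(r+\lambda D)+\lambda D\le R. \tag{5.3}$$

By Minty's theorem [**11**], $H=(F+\lambda I)^{-1}$ is an everywhere defined monotone function with Lipschitz constant $1/\lambda$. We have $x_k=H(z_k)$, where $z_k=y_k+\lambda x_k$, and

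$$\langle x_k-x_l,z_k-z_l\rangle\ge\lambda c^2\qquad(k\ne l).$$

Pass to a subsequence along which $x_k$ converges weakly, $z_k$ converges weakly to $z$, $\|z_k-z\|\to\nu$, and $\langle x_k,z_k-z\rangle\to d_0$. Letting first $l$ and then $k$ tend to infinity gives $2d_0\ge\lambda c^2$. In particular $\nu>0$. Also $\|z\|^2+\nu^2\le(r+\lambda D)^2$.

Gram–Schmidt orthogonalization of a further subsequence yields an orthonormal sequence $\{e_k\}$, orthogonal to $z$, with $\|z_k-z-\nu e_k\|\to0$. Since $H$ is Lipschitz, we may assume that for some $d>0$,

$$\langle H(z+\nu e_k),e_k\rangle\ge d\quad\text{for all }k. \tag{5.4}$$

Set $\mu=(1+\varepsilon)\nu$ and $\delta=(1-\nu/\mu)d/9$. For a sequence $s$ in $[0,1]$ with at most two nonzero entries, write

$$Y(s)=z+\mu\sum_js_je_j,\qquad h_j(s)=\langle H(Y(s)),e_j\rangle.$$

We first show that, after passing to a subsequence of $\{e_k\}$ and relabeling,

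$$|h_j(s)|\le\delta\quad\text{whenever }s_j=0. \tag{5.5}$$

Fix $(\alpha,\beta)\in[0,1]^2$. Within a triple of indices, designate the first, second or third as $j$, and call the others $k<l$. Color the triple by the set of positions of $j$ for which

$$\big|\big\langle H(z+\mu\alpha e_k+\mu\beta e_l),e_j\big\rangle\big|>\delta/2.$$

By Ramsey's theorem the color is constant on an infinite set. If that color were nonempty, there would be pairs $k<l$ for which this inequality holds for arbitrarily many $j$. This contradicts Bessel's inequality, since $H$ is bounded on bounded sets. Repeating the extraction for each $(\alpha,\beta)$ in a sufficiently fine finite net of the square, and using the Lipschitz continuity of $H$, we obtain (5.5).

Next we show that

$$\sup_jh_j(s)\ge4\delta\quad\text{whenever }\|s\|_\infty=1. \tag{5.6}$$

Suppose that $s$ is supported in $\{k,l\}$, where $k\ne l$ and $s_k=1$. Let $s^\circ$ have the single nonzero entry $s^\circ_k=\nu/\mu$, so that $Y(s^\circ)=z+\nu e_k$. Monotonicity of $H$ at $Y(s)$ and $Y(s^\circ)$, followed by (5.4) and (5.5), gives

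$$(\mu-\nu)h_k(s)+\mu s_lh_l(s)\ \ge\ (\mu-\nu)h_k(s^\circ)+\mu s_lh_l(s^\circ)\ \ge\ (\mu-\nu)d-\mu\delta=8\mu\delta.$$

Both coefficients on the left lie in $[0,\mu]$, so (5.6) follows.

With $P$ from Proposition 5.1, define

$$a(x)_j=\big(\langle x,e_j\rangle/\delta-2\big)_+,\qquad p(x)=Y\big(P(a(x))\big)-\lambda x.$$

The mapping $a$ is Lipschitz into the supremum norm, and two values of $P$ differ in at most four entries. Hence $p$ is Lipschitz. On $U$ its norm is at most $(\|z\|^2+2\mu^2)^{1/2}+\lambda D$, which is at most $R$ by (5.3).

Suppose that $x\in U$, $y\in F(x)$ and $\|p(x)-y\|\le\lambda\delta$. Put $s=P(a(x))$. Since $x=H(y+\lambda x)$ and $Y(s)=p(x)+\lambda x$, we have

$$\|x-H(Y(s))\|\le\delta.$$

By (5.5), $\operatorname{supp}a(x)\subset\operatorname{supp}s$. Proposition 5.1 then gives $\|s\|_\infty=1$ and $\|a(x)\|_\infty<1$. But (5.6) gives $\sup_j\langle x,e_j\rangle\ge3\delta$, so $\|a(x)\|_\infty\ge1$. This contradiction proves (5.2) with $\eta=\lambda\delta$. □

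**Remark 5.3.** Let $U$ be noncompact and let $F$ be its normal cone mapping. Then $G(0)=U$, so $r_c=0$. Take $p$ as in the theorem, with Lipschitz constant $L$, and let $x'$ be the projection of $x+p(x)$ onto $U$. Since $x+p(x)-x'\in F(x')$, inequality (5.2) gives $\|x-x'\|\ge\eta/(1+L)$. This recovers the theorem of [**10**] for closed bounded convex sets in separable Hilbert space.

**Remark 5.4.** The proof depends on the Lipschitz continuity of $H$ and on Bessel's inequality. We do not know whether Theorem 5.2 holds in every separable Banach space with $\kappa(X)$ in place of $\sqrt2$.

## 6. Application to Sensitivity Analysis.

We can now identify the monotone equations for which good behavior under constant perturbations carries over to continuous ones, as it does in [**8, Theorem 3.2**]. Let $\mathcal C(U)$ be the space of bounded continuous functions from $U$ to $X^*$, with the supremum norm.

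**Corollary 6.1.** *Under the assumptions of Theorem 4.1, suppose that there are $\bar x\in U$ and $L\ge0$ such that $\emptyset\ne G(y)\subset\bar x+L\|y\|B$ for all $y$ near $0$.*

*(a) Suppose that $G(rB)$ is relatively compact for some $r>0$. Then $\emptyset\ne J(p)\subset\bar x+L\|p\|B$ for all $p$ near $0$ in $\mathcal C(U)$. Suppose further that $G$ has a single-valued semi-derivative $G'$ at $0$, in the sense that $(x_i-\bar x)/t_i\to G'(y)$ whenever $t_i\downarrow0$, $y_i\to y$ and $x_i\in G(t_iy_i)$. Then*

$$(x_i-\bar x)/t_i\to G'(w(\bar x))$$

*whenever $t_i\downarrow0$, $w_i\to w$ in $\mathcal C(U)$ and $x_i\in J(t_iw_i)$.*

*(b) Suppose that $G(rB)$ is not relatively compact for any $r>0$. Then every neighborhood of $0$ in $\mathcal C(U)$ contains a $p$ with $J(p)=\emptyset$. If $X$ is a Hilbert space, every such neighborhood contains an open ball, centered at a Lipschitz function, on which $J$ is empty.*

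**Proof.** In (a) we have $r_c>0$, so existence follows from Theorem 4.1. The bound follows from $x\in G(p(x))$. If $x_i\in J(t_iw_i)$, this bound gives $x_i\to\bar x$, and hence $y_i=w_i(x_i)\to w(\bar x)$. Since $x_i\in G(t_iy_i)$, the limit formula follows.

In (b) we have $r_c=0$. Theorem 4.1 gives the first assertion. For the second, apply Theorem 5.2 with $R$ arbitrarily small, and note that $J$ is empty at every function within distance $\eta$ of $p$. □

Case (a) includes the negative Dirichlet Laplacian on $L^2$ of a bounded domain, with $U=B$, and the two subdifferentials at the end of Section 4. When $\bar x$ is interior to $U$, case (b) occurs whenever $F$ is single-valued near $\bar x$ and continuous at $\bar x$, since each $G(rB)$ is then a neighborhood of $\bar x$.

King and Rockafellar [**8, Remark 4.3**] anticipated replacing subinvertibility by a condition on an adjoint derivative. In infinite dimensions, first derivatives at the solution cannot distinguish case (a) from case (b), even for convex minimization. In Hilbert space, the mappings $y\mapsto0$ and $y\mapsto\|y\|^2y$ are the inverses of the subdifferentials of the indicator of $\{0\}$ and of $\frac34\|x\|^{4/3}$. Both are continuously differentiable with derivative zero at the origin, so their contingent derivatives and coderivatives agree there. With $U=B$, the first equation is solvable under every perturbation. The second has no solution in $U$ for suitable Lipschitz perturbations of arbitrarily small supremum norm.
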